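# A short proof of the error estimate for empirical half space Radon transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Webber, Hussey, Miller and Aeron bounded the least squares error made when the half space Radon transform of a density is approximated by counting sample points. Their proof rests on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a proof that uses only the moment generating function of a binomial variable and the inequalities of Jensen and Markov. The key fact is that $\cosh\sqrt{u}$ is convex. The resulting bound is stronger than the original: it has no quadrature error, does not depend on the number of projections, and needs no smoothness. The estimate for spherical transforms follows in the same way.

## 1. Introduction

**Motivation**: Draw $m$ points independently from a density $f$ on the unit ball of $\mathbb{R}^n$, and record the fraction $g_m(s,\theta)$ that lands in the half space $\{x\cdot\theta\le s\}$. These fractions approximate the half space Radon transform $g=R_Hf$, and Webber, Hussey, Miller and Aeron [1] estimate $f$ by inverting them. Their main theorem [1, Theorem 6.1] says that, for smooth $f$ and $K$ uniformly spread directions $\theta_j$,

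$$
\|g-g_m\|^2_{L^2(Z)}\le w_{1,n-1}\frac{\log\frac{2K}{p}}{m}+\epsilon(K) \tag{1.1}
$$

with probability at least $1-p$. Here $Z=\mathbb{R}\times S^{n-1}$, the constant $w_{1,n-1}$ is the area of $S^{n-1}$, and

$$
\epsilon(K)=\Big|\,\|g-g_m\|^2_{L^2(Z)}-\sum_{j=1}^K w_j\|(g-g_m)(\cdot,\theta_j)\|^2_{L^2(\mathbb{R})}\Big|
$$

is the error of a Riemann sum whose weights $w_j$ add up to $w_{1,n-1}$.

The original proof controls the largest error along each projection, which takes a difficult theorem. The left side of (1.1), however, measures only an average error. We show that this average can be bounded directly, in a few lines and with no loss in the constants.

## 2. Relevant literature

The proof in [1] applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality

$$
\mathbb{P}\big(\|F_m-F\|_{L^\infty(\mathbb{R})}>t\big)\le 2e^{-2mt^2}
$$

to the empirical distribution function of each projection. It then takes a union bound over the directions and compares the integral over the sphere with a Riemann sum. The work lies in the first step. The leading constant was unspecified in [2], and the value $2$ used in (1.1) is due to Massart [3]. The shortest proof of Massart's theorem that we know is that of Reeve [4], which uses a reverse martingale, Doob's maximal inequality, a saddle point lemma and an inequality of Pinsker type. Together, [1] and [4] form the simplest earlier proof of (1.1) known to us.

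Up to a constant, $\|g-g_m\|_{L^2(Z)}$ is the energy distance [5] between the true and empirical distributions; see Gerber, Jiang, Polyanskiy and Sun [6, Theorem 3]. Its decay at the rate $m^{-1/2}$ is known [6, Lemma 1], and bounds in expectation for general sliced distances appear in [7].

Tail bounds also follow from martingale inequalities. Applied with the trivial bounds on the summands, those of Pinelis [8] and McDiarmid [9] bound $m\|g-g_m\|^2_{L^2(Z)}/w_{1,n-1}$ by

$$
4\log(2/p)\qquad\text{and}\qquad\big(\sqrt{1/2}+\sqrt{\log(1/p)}\big)^2
$$

respectively. For fixed $K$ and small $p$, both exceed $\log(2K/p)$. A further computation on the sphere improves them when $n\ge2$, and for large $n$ gives smaller constants than ours, but it gains nothing when $n=1$.

Our ingredients are classical. The binomial estimate is Hoeffding's [10], as is the idea of handling an average of dependent variables by Jensen's inequality [10, Section 5]. The hyperbolic cosine of a norm is the test function of Pinelis [8]. Liu, Power and Chen [11] also replace a union bound over directions by an averaged moment generating function. Theorem A.1, which combines these ideas, may be folklore. Our contribution is the resulting proof of (1.1).

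## 3. Main contributions

- We prove (1.1) for all $n$, $m$, $K$ and $p$ without the DKW inequality, martingales, a union bound or a discretization of the sphere. The whole proof is Theorem A.1 and the paragraph after it.
- The proof removes the terms $\log K$ and $\epsilon(K)$, and it applies to every distribution on the unit ball.
- We obtain the same improvement in the two companion results of [1], on the reconstruction error and on spherical transforms.

## 4. Organisation of the paper

Section 5 fixes notation and explains the idea. Section 6 states the estimates and section 7 concludes. Appendix A contains the proofs of both theorems. Appendix B proves a stability inequality, which is needed only for the corollary on reconstruction.

## 5. The main idea and approach

### 5.1. Mathematical preliminaries and Radon transforms

We use the following notation.

1. $\Omega_n$ is the closed unit ball of $\mathbb{R}^n$, where $n\ge1$.
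2. $w=w_{1,n-1}$ is the area of $S^{n-1}$, with counting measure on $S^0$.
3. $L^2(Z)$ is taken with respect to $\mathrm{d}s\,\mathrm{d}\theta$.
4. $\hat h(\xi)=(2\pi)^{-n/2}\int h(x)e^{-ix\cdot\xi}\,\mathrm{d}x$ and $\|h\|^2_{H^{1/2}}=\int(1+|\xi|^2)^{1/2}|\hat h(\xi)|^2\,\mathrm{d}\xi$.

**Definition 5.1.** The half space and spherical Radon transforms of $f\in L^1(\mathbb{R}^n)$ are

$$
R_Hf(s,\theta)=\int_{x\cdot\theta\le s}f(x)\,\mathrm{d}x,\qquad R_Mf(s,y)=\int_{|x-y|\le s}f(x)\,\mathrm{d}x .
$$

These agree with the transforms in [1].

### 5.2. Averaging over half spaces: The core idea

The number of sample points in one half space is binomial, so the exponential moments of its error are easy to bound. We want to pass such a bound to the root mean square error over all half spaces, although the individual errors are strongly dependent.

Jensen's inequality does this for any test function that is convex in the *square* of the error. The usual exponential does not qualify, since $e^{\sqrt u}$ is not convex near $0$. Its even part does:

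$$
\cosh\sqrt u=\sum_{k\ge0}\frac{u^k}{(2k)!}\qquad(u\ge0).
$$

Replacing the exponential by $\cosh$ costs only a factor of $2$, and this is the $2$ already present in (1.1).

## 6. Error estimates

We begin with the main theorem, in its strengthened form.

**Theorem 6.1.** *Let $x_1,\dots,x_m$ be independent and identically distributed (IID) in $\Omega_n$, and set*

$$
g(s,\theta)=\mathbb{P}(x_1\cdot\theta\le s),\qquad g_m(s,\theta)=\frac1m\#\{i: x_i\cdot\theta\le s\},
$$

*so that $g=R_Hf$ if $x_1$ has density $f$. For $0<p\le1$, with probability at least $1-p$,*

$$
\|g-g_m\|^2_{L^2(Z)}\le w\,\frac{\log\frac2p}{m}. \tag{6.1}
$$

*On the same event, (1.1) holds for every $K\ge1$ and every choice of directions and weights.*

*Proof.* See Appendix A. ∎

The statement in [1] also allows $p=0$, where the bound is infinite and there is nothing to prove.

**Corollary 6.2.** *Suppose also that $x_1$ has a density $f$ with $\|f\|_{H^{1/2}}\le\rho$. With probability at least $1-p$, the following holds for all $\delta\ge\big(w\log(2/p)/m\big)^{1/2}$. Every $f_m$ supported in $\Omega_n$ with $\|f_m\|_{H^{1/2}}\le\rho$ and $\|R_Hf_m-g_m\|_{L^2(Z)}\le\delta$ satisfies*

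$$
\|f-f_m\|_{L^2(\mathbb{R}^n)}\le 2\,\delta^{\frac1{n+2}}\rho^{1-\frac1{n+2}} .
$$

*Proof.* When (6.1) holds, $h=f-f_m$ satisfies $\|R_Hh\|_{L^2(Z)}\le2\delta$ and $\|h\|_{H^{1/2}}\le2\rho$. Apply Theorem B.1. ∎

Taking $\delta^2$ to be the right side of (1.1) gives [1, Corollary 6.2] with $c(n)=2$. We read the "worst case error" there in the usual sense [12], in which the reconstruction obeys the same a priori bound as $f$. The smallest permitted $\delta$ gives the rate $m^{-1/(2(n+2))}$, with no need to assume that $\epsilon(K)$ is negligible.

For balls in place of half spaces we obtain [1, Theorem 6.3] without its $\log K$ term.

**Theorem 6.3.** *Let $x_1,\dots,x_m$ be IID in $\Omega_n$, fix centres $y_1,\dots,y_K\in\mathbb{R}^n$, and set*

$$
g(s,y)=\mathbb{P}(|x_1-y|\le s),\qquad g_m(s,y)=\frac1m\#\{i:|x_i-y|\le s\},
$$

*so that $g=R_Mf$ if $x_1$ has density $f$. For $0<p\le1$, with probability at least $1-p$,*

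$$
\frac1K\sum_{j=1}^K\|(g-g_m)(\cdot,y_j)\|^2_{L^2(\mathbb{R}^+)}\le\frac{\log\frac2p}{m}. \tag{6.2}
$$

*Proof.* See Appendix A. ∎

## 7. Conclusions and further work

The root mean square error over a family of sets obeys the same tail bound that Hoeffding's inequality gives for a single set, and this suffices for the error estimates of [1]. Theorem A.1 does not depend on the shape of the sets, so it also covers ellipsoids and the finite grids of half spaces and balls used in computations. It gives no uniform bound along a projection, for which the DKW inequality remains the appropriate tool. Carrying the estimate through the discrete, total variation regularized inversion of [1] is left for further work.

## Appendix A. Proof of Theorems 6.1 and 6.3

Both theorems are special cases of one inequality.

**Theorem A.1.** *Let $x_1,\dots,x_m$ be IID in $\mathbb{R}^n$. Let $(T,\mu)$ be a probability space, and let $A_z\subset\mathbb{R}^n$, $z\in T$, be sets such that $\{(x,z):x\in A_z\}$ is measurable. Put*

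$$
D(z)=\frac1m\#\{i:x_i\in A_z\}-\mathbb{P}(x_1\in A_z),\qquad N=\Big(\int_T D^2\,\mathrm{d}\mu\Big)^{1/2}.
$$

*For $0<p\le1$, we have $2N^2\le\frac1m\log\frac2p$ with probability at least $1-p$.*

*Proof.* Fix $z$ and let $q=\mathbb{P}(x_1\in A_z)$. The number of points in $A_z$ is binomial, so for real $\lambda$,

$$
\mathbb{E}\,e^{\lambda mD(z)}=e^{m\psi(\lambda)},\qquad \psi(\lambda)=\log(1-q+qe^\lambda)-q\lambda .
$$

We have $\psi(0)=\psi'(0)=0$ and $\psi''=r(1-r)\le\frac14$, where $r=qe^\lambda/(1-q+qe^\lambda)$. Hence $\psi(\pm\lambda)\le\lambda^2/8$, and so $\mathbb{E}\cosh(\lambda mD(z))\le e^{m\lambda^2/8}$.

The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is convex on $[0,\infty)$, since each term is. Apply Jensen's inequality on $(T,\mu)$ with $u=(\lambda mD)^2$, then take expectations using Tonelli's theorem:

$$
\mathbb{E}\cosh(\lambda mN)\le\int_T\mathbb{E}\cosh(\lambda mD(z))\,\mathrm{d}\mu(z)\le e^{m\lambda^2/8}.
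$$

For $t>0$, Markov's inequality with $\lambda=4t$ now gives

$$
\mathbb{P}(N>t)\le\frac{e^{2mt^2}}{\cosh(4mt^2)}\le2e^{-2mt^2}.
$$

The right side equals $p$ when $2t^2=\frac1m\log\frac2p$. ∎

**Proof of Theorem 6.1.** Take $T=[-1,1]\times S^{n-1}$, $\mathrm{d}\mu=\mathrm{d}s\,\mathrm{d}\theta/(2w)$ and $A_{(s,\theta)}=\{x:x\cdot\theta\le s\}$. Since the points lie in $\Omega_n$, the functions $g$ and $g_m$ both equal $0$ for $s<-1$ and both equal $1$ for $s>1$. Thus $\|g-g_m\|^2_{L^2(Z)}=2wN^2$, and Theorem A.1 gives (6.1). This implies (1.1), because $\log K\ge0$ and $\epsilon(K)\ge0$. ∎

**Proof of Theorem 6.3.** Let $a_j=\max(|y_j|-1,0)$. The distance from $y_j$ to any point of $\Omega_n$ lies in $[a_j,a_j+2]$, so $(g-g_m)(\cdot,y_j)$ vanishes outside this interval. Take $T=[0,2]\times\{1,\dots,K\}$ with the uniform probability measure, and $A_{(s,j)}=\{x:|x-y_j|\le a_j+s\}$. The left side of (6.2) is then $2N^2$, and Theorem A.1 applies. ∎

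## Appendix B. Stability of the half space Radon transform

We include a proof of the inequality used in Corollary 6.2, and claim no novelty for it. It is the standard Fourier slice and interpolation argument [12]. Identity (B.1) is the Fourier form of the energy distance [5], and comparison inequalities of this kind are developed in [6].

**Theorem B.1.** *If $h\in H^{1/2}(\mathbb{R}^n)$ is supported in $\Omega_n$ and $R_Hh\in L^2(Z)$, then*

$$
\|h\|_{L^2(\mathbb{R}^n)}\le\|R_Hh\|_{L^2(Z)}^{\frac1{n+2}}\,\|h\|_{H^{1/2}}^{\frac{n+1}{n+2}} .
$$

*Proof.* For $s>1$ we have $R_Hh(s,\theta)=\int h$, so square integrability forces $\int h=0$. Hence $R_Hh$ vanishes for $|s|>1$. For $\sigma\ne0$, Fubini's theorem gives

$$
\int_{-1}^1R_Hh(s,\theta)e^{-i\sigma s}\,\mathrm{d}s=\int h(x)\,\frac{e^{-i\sigma x\cdot\theta}-e^{-i\sigma}}{i\sigma}\,\mathrm{d}x=(2\pi)^{n/2}\,\frac{\hat h(\sigma\theta)}{i\sigma}.
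$$

By Plancherel's theorem in $s$ and polar coordinates,

$$
\|R_Hh\|^2_{L^2(Z)}=2(2\pi)^{n-1}\int_{\mathbb{R}^n}|\xi|^{-n-1}|\hat h(\xi)|^2\,\mathrm{d}\xi . \tag{B.1}
$$

Hölder's inequality gives

$$
\int|\hat h|^2\,\mathrm{d}\xi\le\Big(\int|\xi|^{-n-1}|\hat h|^2\,\mathrm{d}\xi\Big)^{\frac1{n+2}}\Big(\int|\xi|\,|\hat h|^2\,\mathrm{d}\xi\Big)^{\frac{n+1}{n+2}} .
$$

The left side is $\|h\|^2_{L^2(\mathbb{R}^n)}$. On the right, the first integral is at most $\|R_Hh\|^2_{L^2(Z)}$ by (B.1), and the second is at most $\|h\|^2_{H^{1/2}}$. Taking square roots completes the proof. ∎
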